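# When Do Causal Pathways of Rare Events Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghighat and Janzing explain a rare event by a pathway of binary events, which they judge by an explanation score and an abstraction accuracy. We determine when good pathways exist, with no assumption on the mechanisms. For every causal DAG and every pathway diagram on a subset of its variables, a graphical criterion decides among three cases: score and accuracy can always be brought close to one, only the score can, or the score can vanish even for the correct root causes. The first case is that of chains. For chains we construct features for which the Erlang bound on pathway likelihoods holds without monotonicity, and we show that this bound is optimal. A target of probability $e^{-s}$ can always be explained along a chain of $m$ events exactly when $m=o(s)$, and accurately exactly when $m\log m=o(s)$.

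## 1 Introduction

A verbal explanation of a rare event names a few intermediate events and asserts that each made the next one likely. Haghighat and Janzing (2026), cited below as HJ, turn this into a quantitative claim. They reduce the variables of a causal model to binary events. An *explanation score*, adapted from Oesterle et al. (2025), measures how likely the root causes make these events. An *accuracy* measures how well the binary model predicts interventions in the detailed one.

This framework evaluates a pathway that someone has proposed. It leaves open whether a good pathway exists. The question matters for falsification, because a low score counts against the proposed root causes only if correct root causes would have allowed a high one. The general guarantee in HJ, their Theorem 4.3, requires mechanisms that are monotone in the chosen features. To deduce a high score from it, they also suppose that binarization approximately preserves the Markov condition. Neither property can be taken for granted when the variables are texts, images or states of a technical system.

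**Our contributions.** We answer the existence question for arbitrary mechanisms and arbitrary ranges of the variables.

1. We characterize the diagrams that can always be filled with events of score near one, and those for which the accuracy can be near one as well (Theorem 2.4). Hidden variables are allowed.
2. For every causal DAG, we construct from a single observation a chain of events whose links are bounded below by independent uniform variables (Theorem 3.1). This gives the bound of HJ without monotonicity. In general, one of these events refers to several variables.
3. We find the exact worst-case likelihood of the best chain, and the order of the greatest length that can be guaranteed (Theorems 3.3 and 3.4).

**Related work.** Work on **outlier propagation** obtains Erlang laws by conditioning on the exact values of the parents. It passes to marginal scores on polytrees under a typicality condition (Orchard et al., 2025; 2026), or uses algorithmic information (Ebtekar et al., 2025). It does not construct intermediate events. The literature on **causal abstraction** defines exact and approximate consistency between models (Rubenstein et al., 2017; Beckers et al., 2020; Zhu et al., 2024). Chalupka et al. (2015) group the values of a cause by their effect on a target, and Kekić et al. (2024) construct targeted reductions of linear Gaussian models. Here each of many mediators must be reduced to one bit. That **probabilistic causation** can fail to be transitive is classical (Eells and Sober, 1983), and our definitions guard against this.

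The proofs use several known tools. The recursion in Section 3 is that of evolving sets (Diaconis and Fill, 1990; Morris and Peres, 2005), with thresholds read off the observation. For trees we use the box-norm inequality (Gowers, 2007). One counterexample hides a bit in an inner product, as in Chor and Goldreich (1988) and Davì et al. (2010).

Section 2 states the classification. Section 3 treats chains, and Section 4 treats all other diagrams. The longer proofs are in the appendices.

## 2 Existence of Pathways

### 2.1 Pathways and Their Scores

Let $\mathcal G$ be a causal DAG on $N=\{1,\dots,n\}$ in which every node is an ancestor of the target node $t$. A node counts as its own ancestor and descendant, and $\mathrm{An}(i)$ is the set of ancestors of $i$. The variables $X_j$ take values in standard Borel spaces, and their mechanisms are arbitrary Markov kernels.

The root causes form a nonempty set $R\subseteq N\setminus\{t\}$ of nodes without parents. A corrupted mechanism at an inner node can be represented by adding a parent that switches the corruption on.

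An *instance* consists of the mechanisms, root events $A_r$ for $r\in R$, and a target event $A_t$, all events having positive probability. We write $B_j$ for the indicator of $X_j\in A_j$. As in HJ (Definition 4.4), the intervention $do(\mathbf B_S=\mathbf b_S)$ draws the $X_j$, $j\in S$, independently from $P(X_j\mid B_j=b_j)$. For root causes this is the same as conditioning. Put
$$p=P(B_t=1)=e^{-s},\qquad q=P(B_t=1\mid do(\mathbf B_R=\mathbf 1)).$$
The target explanation score of the root causes is $1-\log(1/q)/s$.

**Definition 2.1 (diagram and filling).** A *diagram* is a DAG $\mathcal P$ on a set $K$ with $R\cup\{t\}\subseteq K\subseteq N$, such that each arrow $i\to j$ corresponds to a directed path of $\mathcal G$ with no interior node in $K$. A *filling* chooses an event $A_j$ of positive probability for each remaining node of $K$. Nodes whose event has probability one are deleted from the diagram.

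Every event is a threshold event of some feature, so choosing a filling amounts to choosing features. With parents taken in $\mathcal P$, define
$$a_j=P(B_j=1\mid \mathbf B_{\mathrm{Pa}(j)}=\mathbf 1),\qquad \Lambda=\prod_{j\in K\setminus R}a_j,\qquad W=P(\mathbf B=\mathbf 1\mid do(\mathbf B_R=\mathbf 1)).$$
We call $a_j$ a *link* and set it to zero if its condition has probability zero. The statistic in Theorem 4.3 of HJ is $-\log\Lambda$, whereas $W$ is the true probability that the root causes produce the whole pathway.

An *abstraction* is a filling together with a binary causal model $P_{\mathbf B}$ on the diagram. Its pathway explanation score and accuracy (HJ, Definitions 3.3 and 4.5) are
$$\mathcal E=1-\frac{\log P_{\mathbf B}(\mathbf B=\mathbf 1\mid do(\mathbf B_R=\mathbf 1))}{\log P_{\mathbf B}(B_t=1)},$$
$$\mathrm{acc}=1-\frac1s\max_{S,\mathbf b_S}D_{KL}\big[P(\mathbf B\mid do(\mathbf b_S))\,\|\,P_{\mathbf B}(\mathbf B\mid do(\mathbf b_S))\big].$$

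An existence theorem needs some restriction on $P_{\mathbf B}$. If $X$ and $Y$ are independent bits of probability $p$, one could claim $P_{\mathbf B}(Y=1\mid X=1)=1/2$ and obtain score and accuracy $1-O(1/s)$. Even true links can mislead. Suppose a mediator takes the value $2$ under the root cause, takes the value $1$ spontaneously and much more often, and triggers the target only at $1$. The event "$1$ or $2$" then has two strong links, although the root cause prevents the target.

**Definition 2.2 (conservative abstraction).** An abstraction is *conservative* if

(i) $P_{\mathbf B}(B_j=1)\ge P(B_j=1)$ for all $j$, with equality for $j=t$;

(ii) $P_{\mathbf B}(B_j=1\mid\mathbf B_{\mathrm{Pa}(j)}=\mathbf 1)\le a_j$ for all $j\notin R$;

(iii) $P_{\mathbf B}(\mathbf B=\mathbf 1\mid do(\mathbf B_R=\mathbf 1))\le W$.

Such an abstraction does not exaggerate the rarity of an event, the strength of a link, or the probability of the pathway. It satisfies
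$$\mathcal E\le 1-\frac{\log(1/\min\{\Lambda,W\})}{s}\le 1-\frac{\log(1/q)}{s}.\tag{1}$$

Fix $\mathcal G$, $R$ and $\mathcal P$. We say that $\mathcal P$ *always explains* if every sequence of instances with $s\to\infty$ and target score tending to one admits conservative abstractions with $\mathcal E\to1$. It *always explains accurately* if they can be chosen with $\mathrm{acc}\to1$ as well.

### 2.2 Bottlenecks and the Main Theorem

**Definition 2.3 (bottleneck tree).** A node $i$ is a *bottleneck* if every directed path of $\mathcal G$ from an ancestor of $i$ to $t$ contains $i$. Let $K_0$ be the set of bottlenecks in $K$ that descend from $R$. The *bottleneck tree* $\mathcal T$ has an arrow from each $i\in K_0\setminus\{t\}$ to its first proper descendant in $K_0$. We call $\mathcal T$ a *chain* if all root causes have the same child in it.

Bottlenecks resemble the modules of reliability theory (Birnbaum and Esary, 1965). The root causes and the target are always bottlenecks. Lemma 2.5 shows that $\mathcal T$ is well defined. A chain has the form $R\to1\to\dots\to m=t$ after relabeling.

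**Theorem 2.4 (existence of pathways).** For all $\mathcal G$, $R$ and $\mathcal P$:

(a) $\mathcal P$ always explains if and only if it contains every arrow of $\mathcal T$. If an arrow is missing, there are instances with $s\to\infty$ and $q\to1$ in which every conservative abstraction has $\mathcal E\le(\log2)/s$.

(b) $\mathcal P$ always explains accurately if and only if it contains every arrow of $\mathcal T$ and $\mathcal T$ is a chain.

For example, an unconfounded chain always explains accurately. Two mediated branches that merge at the target always explain, but not always accurately. The diamond $r\to i\to t$, $r\to i'\to t$ can fail completely. So can $r\to i\to t$ when $i$ and $t$ have a hidden common cause.

The positive statements use two reductions, proved in Appendix A.

**Lemma 2.5 (reduction to the tree).** $\mathcal T$ is a tree directed toward $t$, and its nodes without parents are exactly $R$. The variables $(X_j)_{j\in K_0}$ follow a causal model on $\mathcal T$, also under interventions on $K_0$. Every arrow of $\mathcal P$ between nodes of $K_0$ belongs to $\mathcal T$.

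If $\mathcal P$ contains $\mathcal T$, we may therefore delete all other nodes and work on $\mathcal T$.

**Lemma 2.6 (from likelihoods to scores).** If a filling of $\mathcal T$ has $v:=\min\{\Lambda,W\}\ge2p$, then it carries a conservative abstraction with $\mathcal E=1-\log(1/v)/s$.

## 3 Chains of Events

Let
$$\mathrm{Erl}_m(c)=e^{-c}\sum_{i=0}^{m-1}\frac{c^i}{i!}$$
be the probability that a sum of $m$ independent standard exponential variables is at least $c$.

### 3.1 Features Without Monotonicity

In this subsection $\mathcal G$ is any DAG, numbered in causal order with $t=n$. The set $R$ may be any subset of $N\setminus\{n\}$, and it is set to arbitrary values $\mathbf x_R$. Let $\tau$ be a real feature of the target. After an increasing transformation, it takes values in $[0,1]$.

Given levels $u_j\in[0,1]$ for $j\notin R$, define features $\varphi_j$ of the first $j$ variables, working backward from $\varphi_n=\tau$:
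$$\varphi_{j-1}(z)=\begin{cases}\varphi_j(z,x_j),&j\in R,\\ \max\{y\in[0,1]:P(\varphi_j(z,X_j)\ge y\mid z)\ge u_j\},&j\notin R.\end{cases}$$
Here $z$ is a value of $(X_1,\dots,X_{j-1})$, and $P(\cdot\mid z)$ is the mechanism of $X_j$. The maximum exists by left continuity in $y$. For $j\notin R$ and $y\in[0,1]$ we have
$$\varphi_{j-1}(z)\ge y\iff P(\varphi_j(z,X_j)\ge y\mid z)\ge u_j.\tag{2}$$

By induction, $\varphi_j$ is jointly measurable in its arguments and the levels. It depends only on the levels $u_i$ with $i>j$, and is nonincreasing in them. For $j<n$ it involves only the variables in the *frontier*
$$F_j=\{i\le j: i\text{ has a child greater than }j\}.$$
If $\mathcal G$ is a path, $\varphi_j$ is a feature of $X_j$ alone.

We now read the levels off an observation $\mathbf x$. Take independent uniform variables $V_j$, which serve only to break ties. For $j\notin R$ in decreasing order, put $y_j=\varphi_j(\mathbf x_{\le j})$ and use the level
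$$U_j=P(\varphi_j>y_j\mid\mathbf x_{<j})+V_j\,P(\varphi_j=y_j\mid\mathbf x_{<j}).$$
As in HJ, let $B_j$ be the event $\varphi_j\ge\varphi_j(\mathbf x_{\le j})$. The event $B_0$ always holds.

**Theorem 3.1 (exact law of the links).** Let $\mathbf x$ be drawn from $P(\cdot\mid do(\mathbf x_R))$, with arbitrary mechanisms.

(i) The $U_j$, $j\notin R$, are independent and uniform on $[0,1]$.

(ii) Almost surely $\varphi_j(\mathbf x_{\le j})=\tau(x_n)$ for all $j$. In that case, for every $j\notin R$ and every $z$,
$$P(B_j=1\mid z)\ge U_j\iff B_{j-1}(z)=1.$$

(iii) However $\mathbf x$ was generated,
$$\prod_{j\notin R}U_j\le P(\tau(X_n)\ge\tau(x_n)\mid do(\mathbf x_R)).$$

*Proof.* We use the distributional transform (Rüschendorf, 2009). Let $Y$ take values in $[0,1]$, let $V$ be independent and uniform, and let $U$ be $P(Y>y)+VP(Y=y)$ evaluated at $y=Y$. Then $U$ is uniform, and almost surely $Y$ equals the largest $y$ whose tail probability $P(Y\ge y)$ is at least $U$.

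We show by downward induction that the levels $U_{>j}$ are independent uniforms and are independent of $(\mathbf x_{\le j},V_{\le j})$. There is nothing to show for $j=n$, and a step across $j\in R$ is immediate.

Let $j\notin R$, and condition on $U_{>j}$, $\mathbf x_{<j}$ and $V_{<j}$. The function $\varphi_j(\mathbf x_{<j},\cdot)$ is now fixed. By the induction hypothesis, $x_j$ still follows its mechanism and $V_j$ is still independent and uniform. The distributional transform shows that $U_j$ is conditionally uniform, which completes the step. It also gives $\varphi_{j-1}(\mathbf x_{<j})=\varphi_j(\mathbf x_{\le j})$ almost surely. Together with (2), this proves (i) and (ii).

For (iii), note that $U_j\le P(\varphi_j\ge y_j\mid\mathbf x_{<j})$. So (2) gives $\varphi_{j-1}(\mathbf x_{<j})\ge\varphi_j(\mathbf x_{\le j})$ for every $\mathbf x$, and hence $\varphi_0\ge\tau(x_n)$. By (2) again, a fresh sample under $do(\mathbf x_R)$ lies in all the sets $\{\varphi_j\ge\tau(x_n)\}$ with probability at least $\prod_jU_j$. ∎

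By (ii), the link from $B_{j-1}$ to $B_j$ is at least $U_j$, whatever distribution realizes $B_{j-1}=1$. Therefore
$$L=-\sum_{j\notin R}\log P(B_j=1\mid B_{j-1}=1)\quad\text{satisfies}\quad \Pr(L\ge c)\le\mathrm{Erl}_{n-|R|}(c).$$
This is the bound of HJ for the constructed chain, with no hypothesis on the mechanisms. The statistic $-\sum_j\log U_j$ has exactly the Erlang law. By (iii), it is large whenever the proposed root causes leave the observed target unlikely.

**Example 3.2 (recovering features).** For $Y=\sin X+N$ with independent noise $N$ and target feature $Y$, the recursion gives $\sin x$ plus a constant. This is the feature HJ choose by hand. For $Z=\beta X+\gamma Y+N$ with root cause $Y$ and confounder $X$, it gives the event $\beta X+\gamma Y\ge\beta x+\gamma y$, which combines the root cause with its context.

### 3.2 Accurate Abstractions

We return to the setting of Section 2.

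**Theorem 3.3 (chains always explain).** Consider any instance on a chain $R\to1\to\dots\to m=t$, and let $c>0$ satisfy $\mathrm{Erl}_m(c)<q$.

(a) Some filling has $\min\{\Lambda,W\}\ge e^{-c}$.

(b) If $s\ge1$ and $\Delta:=c+m\log(2es)<s$, then some conservative abstraction has $\mathcal E\ge1-\Delta/s$ and $\mathrm{acc}\ge1-\Delta/s$.

One may always take $c=2\log(1/q)+2m$.

*Proof.* The last assertion follows from the Chernoff bound $\mathrm{Erl}_m(c)\le2^me^{-c/2}$.

(a) Apply Theorem 3.1, with no root causes, to $X_1\to\dots\to X_m$, where $X_1$ has its law under $do(\mathbf B_R=\mathbf 1)$ and $\tau$ is the indicator of $A_t$. Since $q>\mathrm{Erl}_m(c)$, with positive probability both $x_m\in A_t$ and $\prod_jU_j>e^{-c}$. Hence there are levels $u$ with $\prod_ju_j>e^{-c}$ and $\varphi_0=1$. Put $A_j=\{\varphi_j=1\}$. By (2),
$$a_1\ge u_1,\qquad P(A_j\mid x_{j-1})\ge u_j\iff x_{j-1}\in A_{j-1}\quad(j\ge2).\tag{3}$$
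All these events have positive probability, and $\Lambda,W\ge\prod_ju_j$.

(b) Lower the levels to $\lambda_j=u_j/s$. The features can only increase, so $\varphi_0=1$ still holds and the new events satisfy (3) with $\lambda$ in place of $u$. We have
$$\prod_j\lambda_j\ge(2e)^me^{-\Delta}>3p.$$
Since $p\ge P(A_j)\prod_{i>j}\lambda_i$, each of $A_1,\dots,A_m$ has probability at most $1/3$.

Give $(\mathbf B_R,B_1)$ their true joint law. Put $\pi_1=P(A_1)$. For $j\ge2$, put $\pi_j=\max\{P(A_j),p\}$ and
$$P_{\mathbf B}(B_j=1\mid B_{j-1}=1)=\frac{\lambda_j}2,\qquad P_{\mathbf B}(B_j=1\mid B_{j-1}=0)=\beta_j:=\frac{\pi_j-\pi_{j-1}\lambda_j/2}{1-\pi_{j-1}}.$$
We have $\pi_{j-1}\lambda_j\le\pi_j$ and $\pi_{j-1},\pi_j\le1/3$, so $p/2\le\beta_j\le1/2$. The model has marginals $\pi_j$, with $\pi_m=p$. It gives the pathway the probability $a_1\prod_{j\ge2}(\lambda_j/2)$, which lies between $e^{-\Delta}$ and $W$. So it is conservative and has the claimed score.

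Fix an intervention on a set $S$, and write the divergence as cross-entropy minus $H(\mathbf B)$. The root causes are independent and have no parents, so $(\mathbf B_R,B_1)$ has the same law in both models under the intervention. Its share of the cross-entropy is thus $H(\mathbf B_R,B_1)\le H(\mathbf B)$.

Now let $j\ge2$ with $j\notin S$. The term $-\log P_{\mathbf B}(B_j\mid B_{j-1})$ is at most $\log(2/\lambda_j)$, except when $(B_{j-1},B_j)=(0,1)$. In that case it is at most $\log2+s$. By (3), that case has probability at most $\lambda_j\le1/s$. The divergence is therefore at most
$$\sum_{j\ge2}\big(\log(2/\lambda_j)+1\big)\le\Delta.\qquad∎$$

Each event $A_j$, $1\le j<m$, in (b) is nearly necessary for the next. From any state outside it, the next event has probability below $1/s$.

The theorem also applies to an arbitrary DAG if an event may involve several variables. Order the nodes causally with $R$ first, and prescribe cut points $|R|\le j_1<\dots<j_{m-1}<n$. Then
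$$\mathbf X_R\to\mathbf X_{F_{j_1}}\to\dots\to\mathbf X_{F_{j_{m-1}}}\to X_t$$
is a chain, in which an intervention redraws a whole frontier. Thus every instance has a chain explanation with the guarantees of Theorem 3.3, and these do not depend on $n$.

### 3.3 How Long Can a Chain Be?

Both losses in Theorem 3.3 are unavoidable. The proof is in Appendix B.

**Theorem 3.4 (optimality).** Consider the chain with one root cause and $m$ further nodes.

(a) For $0<c\le s$ and $\delta>0$, there is an instance with $p=e^{-s}$ and $q\ge\mathrm{Erl}_m(c)-\delta$ in which every filling has $\Lambda\le(1+\delta)e^{-c}$.

(b) For $2\le m\le s$ and $s\ge10$, there is an instance with $p=e^{-s}$ and $q\ge3^{-m}$ in which every conservative abstraction with $\mathrm{acc}\ge0$ satisfies
$$1-\mathcal E\ge\min\Big\{\frac12,\ \frac{m-1}{3s}\log\frac{m-1}{10^4}\Big\}.$$

So the Erlang function, which appears in HJ as a p-value under monotonicity, is the exact worst-case relation between the effect of the root causes and the likelihood of the best chain.

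**Corollary 3.5 (length limits).** Let $s\to\infty$, with the length $m\le s$ allowed to vary. Score tending to one can be guaranteed for all instances with target score tending to one if and only if $m=o(s)$. Score and accuracy tending to one can be guaranteed if and only if $m\log m=o(s)$.

*Proof.* Sufficiency follows from Theorem 3.3 and Lemma 2.6. Here $m\log m=o(s)$ implies $m=o(s)$, and hence $m\log s=m\log m+m\log(s/m)=o(s)$.

For necessity, pass to a subsequence. If $m/s$ is bounded away from zero, apply Theorem 3.4(a) with $c=m/2$, for which $\mathrm{Erl}_m(c)\to1$. If $m=o(s)$ but $(m\log m)/s$ is bounded away from zero, apply Theorem 3.4(b). ∎

## 4 Beyond Chains

Where branches merge, their events must be chosen separately, although only their combination may matter. The link $a_j$ averages over the normal distribution inside each event. The probability $W$ averages over the distribution that actually arrives from the root causes. These two distributions can be very different, but both averages can be kept large at once (Appendix C).

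**Theorem 4.1 (trees always explain).** For each bottleneck tree $\mathcal T$ there is a constant $C$ such that every instance has a filling with $\min\{\Lambda,W\}\ge\min\{q,1/4\}^C$.

Accuracy is a different matter. A strong link may require a narrow event on one branch, while accuracy requires that event to cover every way in which the branch triggers the target (Appendix D).

**Theorem 4.2 (merging branches).** Suppose that $\mathcal P$ contains $\mathcal T$ and that $\mathcal T$ is not a chain. Then there are finite instances with $s\to\infty$ and $q\ge1/2$ for which no conservative abstractions have both $\mathcal E\to1$ and $\mathrm{acc}\to1$.

Finally, a mediator that is not a bottleneck shares an ancestor with a route that bypasses it. That ancestor can supply a key. The perturbation is then carried by a relation between mediator and key, which separate events cannot express (Appendix E).

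**Theorem 4.3 (missing arrows).** Suppose that $\mathcal P$ misses an arrow of $\mathcal T$. Then there are finite instances with $s\to\infty$ and $q\to1$ in which every filling has $\Lambda\le2p$.

Theorem 4.3 concerns the links themselves, so it does not depend on Definition 2.2.

*Proof of Theorem 2.4.* Sufficiency in (a) follows from Lemma 2.5, Theorem 4.1 and Lemma 2.6, because $\log(1/q)=o(s)$. Necessity and the bound on $\mathcal E$ follow from Theorem 4.3 and (1). Sufficiency in (b) follows from Lemma 2.5 and Theorem 3.3(b). Necessity in (b) follows from (a) and Theorem 4.2. ∎

## 5 Discussion

The classification gives a mathematical reason to phrase explanations as chains: they are the only form for which a likely and accurate binary explanation exists whatever the mechanisms are. It also tells us what a failed search for a pathway means. On a short chain of bottlenecks, if every filling scores poorly, then the root causes do not explain the target. On a diagram that misses an arrow of the bottleneck tree, every filling can fail although the root causes make the target almost certain.

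The negative results are worst-case statements, and particular models may admit good pathways on other diagrams. The constant in Theorem 4.1 is not optimized. The constructed features depend on the mechanisms and need not have short verbal descriptions. Estimating them from data remains open.

## Impact Statement

This work is theoretical. It may help in auditing causal explanations written by people or language models, by separating a wrong choice of root causes from a format that cannot express the right explanation.

## A Proofs of Lemmas 2.5 and 2.6

*Proof of Lemma 2.5.* If two bottlenecks have a common ancestor, any directed path from that ancestor to $t$ contains both. So one is an ancestor of the other. The descendants in $K_0$ of a given node are therefore totally ordered, and $\mathcal T$ is a well-defined tree directed toward $t$. Following its arrows from $r\in R$ visits all descendants of $r$ in $K_0$. Hence the nodes without parents are exactly $R$.

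Every arrow of $\mathcal G$ that leaves the ancestor set of a bottleneck $i$ starts at $i$. Otherwise it would extend to a path to $t$ that avoids $i$. Represent the mechanisms by structural equations with independent noises. For $j\in K_0$, let $D_j$ be $\mathrm{An}(j)$ with the ancestor sets of its $\mathcal T$-parents removed. Then $X_j$ is a function of these parents and of the noises in $D_j$.

The sets $D_j$ are disjoint. Indeed, incomparable bottlenecks have disjoint ancestor sets, and a proper ancestor of $j$ in $K_0$ is an ancestor of a $\mathcal T$-parent of $j$. We obtain structural equations on $\mathcal T$ with independent noises, and they remain valid under interventions on $K_0$.

Finally, we record a fact that is used again in Appendix E:

$(\ast)$ *No arrow of $\mathcal P$ leads from a proper ancestor of a bottleneck $i\in K$ to a proper descendant of $i$.*

Such an arrow would give a path to $t$ that avoids $i$. The last assertion of the lemma follows from $(\ast)$. ∎

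*Proof of Lemma 2.6.* For $j\ne t$, use the true conditionals $P(B_j\mid\mathbf B_{\mathrm{Pa}(j)})$. The parents of each node are independent in both models, so the marginals agree by induction. Let $\pi=P(\mathbf B_{\mathrm{Pa}(t)}=\mathbf 1)$. Then $\pi\le p/a_t\le p/v\le1/2$.

Give $B_t=1$ the probability $a_tv/\Lambda$ when all its parents equal one, and the probability
$$\frac{p-\pi a_tv/\Lambda}{1-\pi}\in[0,2p]\subseteq[0,1]$$
otherwise. Then $P_{\mathbf B}(B_t=1)=p$, and the pathway receives probability $v$. ∎

## B Proof of Theorem 3.4

**A common construction.** Take a Markov chain on $\{0,\dots,M\}$ started at $y_0$, with target $X_m=M$. Add a resting state $*$, regarded as smaller than all others, and let $\zeta>0$ be small.

- The root variable $X_0$ equals $y_0$ with probability $\zeta^{m(M+1)+1}$ and equals $*$ otherwise. The root event is $X_0=y_0$.
- At step $j$, for $1\le j<m$, the state $*$ moves to $y$ with probability $\zeta^{(m-j)(M+1)+y+1}$ and otherwise stays.
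- At step $m$, the state $*$ moves to $M$ or stays, with probabilities chosen so that $P(X_m=M)=e^{-s}$.

All exponents at earlier steps exceed those at step $j$. So $P(X_j=y)\sim\zeta^{(m-j)(M+1)+y+1}$ as $\zeta\to0$, for $1\le j<m$. Hence $P(X_j\mid A_j)$ converges to the point mass at $y_j:=\min A_j$.

There are finitely many fillings, so we may compute with these limits and then choose $\zeta$ small. The constants in the theorem leave room for this.

If some $A_j$ contains $*$, the link after the last such event tends to $0$ or $p$, so $\Lambda\le p$ in the limit. For all other fillings put $d_j=y_j-y_{j-1}$, where $y_m=M$.

**Part (a).** Start at $y_0=0$. At each step add an independent integer $G_j\ge0$ with $P(G_j\ge k)=e^{-kc/M}$, and truncate at $M$. In the limit $a_j\le e^{-d_jc/M}$, so every filling has $\Lambda\le\max\{p,e^{-c}\}=e^{-c}$.

As $M\to\infty$, the variables $cG_j/M$ converge in law to standard exponentials. Hence $q=P(\sum_jG_j\ge M)\to\mathrm{Erl}_m(c)$.

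**Part (b).** Let $M=\lceil3s\rceil$ and $y_0=M$. Use the kernel
$$\kappa(y,y')=2^{-|y-y'|}/Z_y,$$
whose normalizing constants satisfy $1\le Z_y\le3$. Staying at $M$ shows that $q\ge3^{-m}$.

Consider a conservative abstraction with $\mathcal E\ge1/2$ and $\mathrm{acc}\ge0$. Then $\Lambda\ge\sqrt p$, so no event contains $*$. Let $D=\sum_j|d_j|$. We have $a_j\le2^{1-\max\{d_j,0\}}$ and $\sum_jd_j=0$. Therefore
$$\Lambda\le2^{m-D/2}.\tag{4}$$
If some $y_j$ were $0$, then $D\ge2M$ and $\Lambda\le2^{-2s}<\sqrt p$. So all $y_j\ge1$.

For $2\le j\le m$, let
$$\varepsilon_j=P(B_{j-1}=0,\ B_j=1\mid do(B_{j-2}=1)).$$
The state $y_{j-1}-1$ lies outside $A_{j-1}$. Passing through it gives
$$\varepsilon_j\ge\kappa(y_{j-2},y_{j-1}-1)\,\kappa(y_{j-1}-1,A_j)\ge\frac{2^{-|d_{j-1}|}}6\cdot\frac{a_j}6.$$
Together with (4), this yields
$$\prod_{j=2}^m\varepsilon_j\ge36^{-(m-1)}4^{-m}\Lambda^3\ge576^{-(m-1)}\Lambda^3.\tag{5}$$

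In the abstract model the links have product at least $\sqrt p$, and the target has probability $p$. Thus $P_{\mathbf B}(B_j=1)\le\sqrt p$ for all $j$, and
$$P_{\mathbf B}(B_j=1\mid B_{j-1}=0)\le2\sqrt p\le e^{-0.4s}.$$

Let $I$ be a residue class modulo $3$ in $\{2,\dots,m\}$, and intervene with $B_{j-2}=1$ for all $j\in I$. The divergence is at least $0.4s\sum_{j\in I}\varepsilon_j-(m+1)\log2$. It is at most $s$, because $\mathrm{acc}\ge0$. Since $(m+1)\log2\le s$, we get $\sum_{j\in I}\varepsilon_j\le5$, and hence $\sum_j\varepsilon_j\le15$.

The inequality of arithmetic and geometric means and (5) now give $\Lambda^{3/(m-1)}\le8640/(m-1)$. The claim follows from (1). ∎

## C Proof of Theorem 4.1

Let $Q=P(\cdot\mid\mathbf B_R=\mathbf 1)$, with marginals $Q_j$. A set of positive $Q_j$-measure has positive probability under $P$. Given events on $j$ and its ancestors in $\mathcal T$, let $\Lambda_j$ be the product of their links, and put
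$$\nu_j=P(X_j\in\cdot\mid B_j=1),\qquad\psi_j=Q(X_j\in\cdot\ \text{ and all these events occur}).$$

**Claim.** For each $j$ there is $C_j\ge1$, depending only on $\mathcal T$, with the following property. Let $w(x,x')\in[0,1]$ be symmetric and measurable, and suppose that $\iint w\,dQ_j\,dQ_j\ge\theta$ with $0<\theta\le1/4$. Then the non-root events on $j$ and its ancestors can be chosen so that
$$\Lambda_j\ge\theta^{C_j}\quad\text{and}\quad\iint w\,d\nu_j\,d\psi_j\ge\theta^{C_j}.$$

For a root cause, $\nu_j=\psi_j=Q_j$, so $C_j=1$ works. Suppose the claim holds for the parents of $j$, which we label $1,\dots,k$.

**Step 1: a prescribed event at $j$.** Let $A_j$ be given. Let $f$ take values in $[0,1]$, vanish outside $A_j$, and satisfy $\int f\,dQ_j\ge\theta$ with $0<\theta\le1/4$. Put
$$h(\mathbf x)=\mathbb E[f(X_j)\mid x_1,\dots,x_k],\qquad H(\mathbf x^0,\mathbf x^1)=\prod_{\omega\in\{0,1\}^k}h(x_1^{\omega_1},\dots,x_k^{\omega_k}).$$
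Since $\int h\,d\bigotimes_iQ_i\ge\theta$, applying the Cauchy–Schwarz inequality once in each coordinate gives
$$\int H\,d\bigotimes_i(Q_i\otimes Q_i)\ge\theta^{2^k}.$$

The function $H$ is symmetric in each pair $(x_i^0,x_i^1)$. Integrating out the other pairs against measures of mass at most one leaves a symmetric function with values in $[0,1]$. So the claim for parent $i$ lets us replace $Q_i\otimes Q_i$ by $\nu_i\otimes\psi_i$, at the cost of raising the lower bound to the power $C_i$. Do this for $i=1,\dots,k$ in turn. With $D=2^k\prod_iC_i$, we obtain
$$\int H\,d\bigotimes_i(\nu_i\otimes\psi_i)\ge\theta^D,\qquad\Lambda_i\ge\theta^D\quad(1\le i\le k).$$

The branches are independent under both $P$ and $Q$. Since $H\le h(\mathbf x^0)$, we get $a_j\ge\int h\,d\bigotimes_i\nu_i\ge\theta^D$. Since $H\le h(\mathbf x^1)$, we get $\int f\,d\psi_j=\int h\,d\bigotimes_i\psi_i\ge\theta^D$. Thus
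$$\Lambda_j\ge\theta^{(k+1)D},\qquad\int f\,d\psi_j\ge\theta^D.\tag{6}$$

**Step 2: choosing the event at $j$.** Let $w$ and $\theta$ be as in the claim. Start with the whole space $A^0$, and set
$$A^{l+1}=\Big\{x\in A^l:\int_{A^l}w(x,\cdot)\,dQ_j\ge\theta/4\Big\},\qquad A_j=\bigcap_lA^l.$$
Each round reduces $\iint_{A^l\times A^l}w\,dQ_j\,dQ_j$ by at most $(\theta/2)\,Q_j(A^l\setminus A^{l+1})$. The total reduction is at most $\theta/2$, so $Q_j(A_j)>0$. By dominated convergence, every $x\in A_j$ satisfies $\int_{A_j}w(x,\cdot)\,dQ_j\ge\theta/4$.

The measure $\nu_j$ is determined by $A_j$ alone. Put
$$f(x')=\mathbf 1_{A_j}(x')\int w(x,x')\,d\nu_j(x).$$
Then $\int f\,dQ_j\ge\theta/4\ge\theta^2$. Step 1, with $\theta^2$ in place of $\theta$, proves the claim with $C_j=2(k+1)D$.

Finally, apply Step 1 at $j=t$ with $f=\mathbf 1_{A_t}$ and $\theta=\min\{q,1/4\}$. The two quantities in (6) are then $\Lambda$ and $W$. ∎

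## D Proof of Theorem 4.2

Choose root causes $r,r'$ with different children in $\mathcal T$. Their paths to $t$ first meet at a node $j$, which they enter through distinct parents $i,i'$. These are not both root causes, so we may assume $i\notin R$.

We define a model on these two paths. It is realized in $\mathcal G$ by letting nodes outside $K$ forward copies, which is possible because $\mathcal P$ contains $\mathcal T$. All other variables are constant.

Let $X_r$ and $X_{r'}$ be bits of probability $\zeta^2$, with root events $\{1\}$, and let $\zeta\to0$. If $X_r=1$, the child of $r$ is uniform on $\{1,2\}$. If $X_r=0$, it equals $1$ with probability $\zeta$ and $0$ otherwise. This value is copied down to $i$. Thus $P(X_i=1)\sim\zeta$ and $P(X_i=2)=\zeta^2/2$.

The variable $X_j$ is a bit that is copied down to $t$, and $A_t=\{1\}$. There are two cases.

- **Case 1: $i'\notin R$.** Build the second branch like the first, and let $X_j=1$ exactly when $X_i+X_{i'}\ge3$. Then $p\sim\zeta^3$ and $q=3/4$.
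- **Case 2: $i'=r'$.** Let $X_j=1$ exactly when $X_i=X_{i'}+1$. Then $p\sim\zeta$ and $q=1/2$.

Suppose that conservative abstractions have $\mathcal E\to1$ and $\mathrm{acc}\to1$. After passing to a subsequence, the filling is fixed. Call a probability *large* if it equals $\zeta^{o(1)}$. All links of $P_{\mathbf B}$ are large, and hence so are all true links.

For any event $E$, the data processing inequality gives
$$D_{KL}[P\,\|\,P_{\mathbf B}]\ge P(E)\log\frac1{P_{\mathbf B}(E)}-\log2.$$
So under any intervention, an event of true probability at least $1/4$ has large probability in the abstraction.

All events from $j$ to $t$ equal $\{1\}$. Otherwise the link after the last exception would be at most $p$.

In Case 1, $a_j=O(\zeta)$ if one of $A_i,A_{i'}$ contains $0$, or if both contain $1$. After swapping the branches if necessary, we have $A_i=\{2\}$ and $0\notin A_{i'}$. In Case 2, $a_j=P(X_i=2\mid A_i)$, and the same conclusion holds.

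Put $z=2$ in Case 1 and $z=0$ in Case 2, and let $b$ be the indicator of $z\in A_{i'}$. Intervene on $(B_r,B_{r'})$ with $(1,1)$ in Case 1 and with $(1,0)$ in Case 2. With probability at least $1/4$ we get $(X_i,X_{i'},X_j)=(1,z,1)$, and then $(B_i,B_{i'},B_j)=(0,b,1)$. Hence $P_{\mathbf B}(B_j=1\mid B_i=0,B_{i'}=b)$ is large.

The empty intervention shows that $P_{\mathbf B}(B_i=0)$ and $P_{\mathbf B}(B_{i'}=0)$ are large. If $b=1$, Definition 2.2(i) gives $P_{\mathbf B}(B_{i'}=1)\ge P(X_{i'}=z)$. By Lemma 2.5, $B_i$ and $B_{i'}$ are independent under $P_{\mathbf B}$. Multiplying these bounds and the links after $j$ yields
$$p=P_{\mathbf B}(B_t=1)\ge\zeta^{o(1)}\,P(X_{i'}=z).$$
The right side is $\zeta^{2+o(1)}$ in Case 1 and $\zeta^{o(1)}$ in Case 2. Both contradict the value of $p$. ∎

## E Proof of Theorem 4.3

Let $i\to j$ be an arrow of $\mathcal T$ that is missing from $\mathcal P$. Choose a directed path $\gamma$ in $\mathcal G$ from a root cause $r$ through $i$ and $j$ to $t$. By $(\ast)$, no $\mathcal P$-parent of $j$ lies in $\mathrm{An}(i)$.

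In our models $X_j$ is a bit $Z$ that is copied along $\gamma$ to $t$, and $A_t=\{1\}$. Variables not mentioned are constant. Root events other than $A_r$ hold with certainty.

Given a filling, consider the first node of $K$ on $\gamma$, from $j$ onward, whose event is $\{1\}$. If it is not $j$, then by $(\ast)$ its parents are constant or are earlier copies of $Z$. Its link is then $0$ or $p$. So we only need to treat fillings with $A_j=\{1\}$. For these,
$$a_j=P(Z=1\mid E),\qquad E=\{\mathbf B_{\mathrm{Pa}(j)}=\mathbf 1\}.$$

If $\gamma$ contains no $\mathcal P$-parent of $j$, copy a bit of probability $p$ along all of $\gamma$. Then $q=1$ and $a_j=p$, and we are done.

**Routing a key.** Otherwise let $v$ be the first $\mathcal P$-parent of $j$ on $\gamma$. Reroute $\gamma$ between $v$ and $j$ so that this segment has no interior node in $K$.

The node $v$ lies strictly between $i$ and $j$, so it is not a bottleneck. Some proper ancestor $k$ of $v$ therefore has a directed path to $t$ that avoids $v$. This path contains the bottleneck $j$. We obtain two *key paths*: one from $k$ to $v$, and one from $k$ to $j$ that avoids $v$. Replacing $k$ by their last common node, we may assume that they share only $k$.

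**The model.** Let $\ell$ be a large prime and $\Omega=\mathbb F_\ell^d\times\mathbb F_\ell$. Say that $y=(y',y_0)$ and $x=(x',x_0)$ *match* if $\langle y',x'\rangle=y_0+x_0$. Each element matches a fraction $1/\ell$ of $\Omega$. Each variable is the tuple of those of the following registers that pass through its node.

- A *flag* starts at $r$ with value $0$ and is copied along $\gamma$ up to the node before $v$.
- A *key*, uniform in $\Omega$, starts at $k$ and is copied along both key paths, excluding their endpoints $v$ and $j$.
- A *cipher* $Y\in\Omega$ starts at $v$ and is copied along $\gamma$ up to the node before $j$. It is uniform if $v$ receives flag $0$. It is a uniform match of the received key if $v$ receives flag $1$.

Let $Z=1$ exactly when the cipher and the key arriving at $j$ match.

Let $J$ be the set of proper ancestors of $j$ in $K$. Each register at a node of $J$ is independently overwritten by a uniform value with probability $\eta=1/\ell$. The root event is that the flag at $r$ equals $1$. At most $2n$ registers can be overwritten, so $q\ge(1-\eta)^{2n}$.

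Let $w\le n\eta$ be the probability that $v$ receives flag $1$ and its cipher is not overwritten. Put $z=w+(1-w)/\ell$. Given which key registers are overwritten, $Z=1$ has probability $z$ if $v$ and $j$ receive copies of the same key, and probability $1/\ell\le z$ otherwise. Hence $p$ does not depend on $d$, and
$$(1-\eta)^nz\le p\le z\le(n+1)/\ell.$$
As $\ell\to\infty$ we have $q\to1$ and $s\to\infty$, and eventually $z\le3p/2$. Fix such an $\ell$ and suppose that a filling has $\Lambda>2p$. We derive a contradiction when $d$ is large.

**The event $E$ cannot be too small.** Let $\mu$ be the uniform distribution on the variables in $J$. Overwriting all their registers shows that their joint law is at least $\eta^{2n}\mu$.

Each node $h\in J$ holds at most a flag and one uniformly distributed element of $\Omega$. Hence $P(A_h)\le2\mu(A_h)$. All links exceed $p$, so for $h\in J\setminus R$,
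$$2\mu(A_h)\ge P(A_h)\ge p\,\eta^{2n}\prod_{h'\in\mathrm{Pa}(h)}\mu(A_{h'}).$$
Root events have $\mu$-measure at least $1/2$. Induction in causal order bounds every $\mu(A_h)$ from below. Thus $P(E)\ge\delta$ for some $\delta>0$ that depends neither on $d$ nor on the filling.

**The event $E$ reveals almost nothing about $Z$.** Let $g(y,x)$ equal $\ell$ if $y$ and $x$ match, and $0$ otherwise. For independent uniform $y,x$ and all $f_1,f_2:\Omega\to[0,1]$,
$$\big|\mathbb E[f_1(y)f_2(x)(g(y,x)-1)]\big|\le\xi:=\ell^{1-d/2}.\tag{7}$$
Indeed, $g-1$ is the sum of $\chi(\langle y',x'\rangle-y_0-x_0)$ over the nontrivial additive characters $\chi$ of $\mathbb F_\ell$. Each matrix $\chi(\langle y',x'\rangle)$ has orthogonal rows and operator norm $\ell^{d/2}$. So each character contributes at most $\ell^{-d/2}$.

The $\mathcal P$-parents of $j$ other than $v$ hold at most a key. Thus $E=\{Y\in A_v\}\cap E'$, where $E'$ depends only on keys.

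Condition on the set $\omega$ of overwritten key registers. Every key register is now a copy of one of several independent uniform keys. Let $\Theta_1$ and $\Theta_2$ be the keys arriving at $v$ and $j$. Given all keys, $Y$ has density $1-w+wg(\cdot,\Theta_1)$ with respect to the uniform distribution. Put $\alpha=\mu(A_v)P(E'\mid\omega)$. Fixing all keys except $\Theta_1$ and applying (7) gives $|P(E\mid\omega)-\alpha|\le\xi$.

Suppose first that $\Theta_1$ and $\Theta_2$ are the same key. Since $g^2=\ell g$, we get, with $y$ uniform and independent of the keys,
$$P(Z=1,E\mid\omega)=z\,\mathbb E\big[\mathbf 1_{A_v}(y)\,\mathbf 1_{E'}\,g(y,\Theta_1)\big]\le z(\alpha+\xi).$$

Suppose instead that they are independent. Fix all keys except $\Theta_2$, and apply (7) with
$$f_1(y)=\mathbf 1_{A_v}(y)\,\big(1-w+wg(y,\Theta_1)\big)/\ell.$$
This gives $P(Z=1,E\mid\omega)\le P(E\mid\omega)/\ell+\xi$.

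In both cases $P(Z=1,E\mid\omega)\le zP(E\mid\omega)+2\xi$. Averaging over $\omega$ and dividing by $P(E)$ gives
$$\Lambda\le a_j\le\frac{3p}2+\frac{2\xi}\delta.$$
For large $d$ the right side is at most $2p$, which is a contradiction. ∎
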